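# The limits of prescribed lower-level accuracy in a derivative-free method for bilevel optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the coordinate line search of Lucidi and Sciandrone on smooth box-constrained bilevel problems, when iteration $k$ solves the lower level to a prescribed tolerance $\epsilon_k$. Bojovic's thesis states that a certain geometric schedule makes every accumulation point stationary. We show that no positive schedule guarantees this on bounded boxes of dimension $n\ge3$, however fast it decreases. For every schedule and $n\ge4$, we construct a $C^\infty$ problem and starting data for which no accumulation point is stationary. The oracle in this example is an ordinary warm-started solver.

These dimensions are optimal for the usual stepsize parameters. On bounded boxes with $n\le2$, and on boxes where no variable has two finite bounds, we characterize the critical ratio of a geometric schedule. It equals $2^{-1/n}$ for the usual parameters and is zero for a residual set of contraction factors. Finally, a vanishing lower bound on the stepsizes makes all accumulation points stationary on every box, for every nonincreasing summable schedule.

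**Keywords.** Bilevel programming, derivative-free methods, inexact oracle, box constraints, counterexamples.

## Chapter 1. Introduction

In applications of bilevel optimization, such as hyperparameter tuning, the lower level is solved iteratively and one must decide when to stop. We consider the problem

$$\min_{x\in\mathcal F}\ F(x):=f(x,y(x)),\qquad y(x)=\arg\min_{y\in\mathcal G}g(x,y), \tag{1.1}$$

where $\mathcal F=\{x\in\mathbb R^n: l\le x\le u\}$, $l<u$, and infinite bounds are allowed.

Bojovic [1] treats smooth $F$ with Algorithm DSS, an inexact version of the method in [2]. The algorithm multiplies a stepsize by $\theta$ after a failure and by $1/\delta$ during an expansion. Assumption 7 of [1] prescribes the tolerances $\epsilon_k=\epsilon\theta^{2k}$. Proposition 3.1.3 of [1] then states that the reduced gradient tends to zero, so that all accumulation points are stationary.

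We ask how far this assumption can be relaxed. The answer depends on the box, and in general the statement is false.

1. **No schedule suffices on a cube of dimension $n\ge3$.** For all parameters and every positive schedule, an accumulation point can be nonstationary. For $n\ge4$, the reduced gradient can have norm at least $1/2$ at every iterate (Proposition 3.1.1).
2. **In the remaining cases below there is a critical ratio.** Let $\epsilon_k=\epsilon\rho^k$, and let $\kappa(\theta,\delta)\le\theta$ be the constant of Definition 3.2.1. If $\rho^n<\kappa$, all accumulation points are stationary when no variable has two finite bounds, or when the box is bounded and $n\le2$. At least one is stationary when the box is bounded and $n=3$. All three conclusions fail if $\rho^n>\kappa$ (Propositions 3.2.1 and 3.2.2).
3. **The critical ratio depends on the arithmetic of $\theta$.** For $\delta=1/2$, it is positive at every rational $\theta$, yet its limit from the left at every rational is zero (Proposition 3.3.1).

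The cause is that a step cut short by a bound is stored as the next tentative stepsize. The passage from (3.7) to (3.8) in [1] needs $\epsilon_k$ to be small compared with every tentative stepsize, and truncation can destroy this property. Chapter 4 gives a repair.

Earlier analyses provide sufficient conditions. With a fixed tolerance, approximate stationarity is obtained in [2, 3, 4]. With a tolerance tied to the trust-region radius or to a single stepsize, convergence is obtained in [5, 6]. The exact-value method of [7] never stores a step shorter than the one it first tried. Our examples do not contradict these results. We know of no earlier proof that a convergent sufficient-decrease method can fail under every positive error schedule.

Our limit cycle follows six edges of a cube, as in Powell's example for exact coordinate minimization [8]. Sufficient decrease rules out such a nonstationary cycle when values are exact [2], and we show that arbitrarily small errors bring it back. Flat functions are a classical source of nonconvergent descent paths (see [9]). Audet [10] showed that rationality of the mesh parameter matters for pattern search with simple decrease. With sufficient decrease and exact values, no such condition is needed [11].

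## Chapter 2. Background and Preliminaries

The following assumptions hold throughout.

**Assumption 1.** *The minimizer $y(x)$ is unique. On $\mathcal F\times\mathcal G$, the function $f$ is bounded below and $L_f$-Lipschitz in $y$.*

**Assumption 2.** *The gradient of $F$ is $L$-Lipschitz on $\mathcal F$.*

**Assumption 3.** *Every value used at iteration $k$ has the form $\tilde F(x)=f(x,\tilde y)$, with $\|\tilde y-y(x)\|\le\epsilon_k$.*

We measure stationarity by the vector $r(x)$ with components

$$r_i(x)=\big|x^i-[x^i-\nabla_iF(x)]_{[l_i,u_i]}\big|,$$

where the brackets denote projection. Thus $r_i(x)$ is the smaller of $|\nabla_iF(x)|$ and the distance to the bound in the downhill direction. The map $r$ is Lipschitz and vanishes exactly at stationary points. Since $\|r(x)\|\le\|\nabla^{red}F(x)\|$, our lower bounds also apply to the reduced gradient of [1].

At iteration $k$, let $\alpha_{max}(d)$ be the largest feasible step from $x_k$ along $d$. A step $\alpha>0$ along $d$ *passes* if

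$$\tilde F(x_k+\alpha d)\le\tilde F(x_k)-\gamma\alpha^2 .$$

We recall the method of [1] with stepsize lower bound $A=0$, as in its convergence analysis.

**Algorithm DSS**

**Data.** $x_0\in\mathcal F$, $\theta,\delta\in(0,1)$, $\gamma>0$, and $\tilde\alpha_0^i>0$, $d_i=e_i$ for all $i$.

Iteration $k=0,1,\dots$ *polls* the coordinate $i=1+(k\bmod n)$ as follows.

**Step 1.** For $d=d_i$ and then $d=-d_i$, test the step $\min\{\tilde\alpha_k^i,\alpha_{max}(d)\}$ if it is positive. As soon as one passes, set $d_i=d$ and go to Step 3.

**Step 2.** Set $\alpha_k=0$ and $\tilde\alpha_{k+1}^i=\theta\tilde\alpha_k^i$, and go to Step 4.

**Step 3.** Test $\min\{\delta^{-\mu}\tilde\alpha_k^i,\alpha_{max}(d_i)\}$ for $\mu=1,2,\dots$, stopping once a test fails or the bound has been reached. Let $\alpha_k$ be the last step that passed, and set $\tilde\alpha_{k+1}^i=\alpha_k$.

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_i$ and keep the other tentative stepsizes.

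Step 3 is finite because $f$ is bounded below. The polled coordinate satisfies

$$\tilde\alpha_{k+1}^i\ge\theta\tilde\alpha_k^i\quad\text{unless iteration $k$ moves $x^i$ onto a bound.} \tag{2.1}$$

The next lemma adapts the standard argument of [2].

**Lemma 2.1.** *Let $\epsilon_k\ge0$ be summable. Then $F(x_k)$ converges, $\alpha_k\to0$, and $\tilde\alpha_k^i\to0$ for all $i$. For each $c>0$ there is $C$ such that, if $k$ is large, iteration $k$ polls $i$, and $r_i(x_k)\ge c$, then*

*(a) $\tilde\alpha_k^i\le C\epsilon_k$, or*

*(b) iteration $k$ moves $x^i$ onto a bound, with $0<\alpha_k\le C\epsilon_k$.*

*Consequently, if $\epsilon_k/\tilde\alpha_k^i\to0$ along the polls of $i$, then $r_i(x_k)\to0$.*

*Proof.* Every iteration satisfies

$$F(x_{k+1})\le F(x_k)-\gamma\alpha_k^2+2L_f\epsilon_k. \tag{2.2}$$

Hence $F(x_k)$ converges and $\alpha_k\to0$. At each poll $\tilde\alpha_{k+1}^i\le\max\{\theta\tilde\alpha_k^i,\alpha_k\}$, so $\tilde\alpha_k^i\to0$.

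Set $C=4L_f/c$ and $c'=\min\{c,c/(L+2\gamma)\}$, and let $d=\pm e_i$ be the downhill direction. If $C\epsilon_k<\alpha\le c'$, then $x_k+\alpha d$ is feasible and

$$\tilde F(x_k+\alpha d)-\tilde F(x_k)\le-c\alpha+\tfrac L2\alpha^2+2L_f\epsilon_k\le-\gamma\alpha^2 .$$

So this step passes. A feasible step of the same length along $-d$ fails, because it changes $\tilde F$ by at least $c\alpha-\frac L2\alpha^2-2L_f\epsilon_k\ge0$.

Take $k$ so large that $\tilde\alpha_k^i\le c'$ and $\alpha_k\le\delta c'$, and suppose (a) is false. If $d$ were tested, the step $\tilde\alpha_k^i$ would pass. The step $\alpha_k/\delta$ would then pass too, contradicting the definition of $\alpha_k$. Therefore the first trial was along $-d$ and passed. Its length is at most $C\epsilon_k<\tilde\alpha_k^i$, so it was truncated. This is (b).

For the last claim, suppose $r_i(x_k)\ge2c$ infinitely often. Since $\alpha_k\to0$, we have $r_i\ge c$ at infinitely many pairs of consecutive polls of $i$. Eventually (a) is excluded, so (b) holds at both polls. The second step then has length $u_i-l_i$, contradicting $\alpha_k\to0$. □

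## Chapter 3. The box constrained case

### 3.1 A counterexample for every schedule

With exact values, Lemma 2.1 gives $r(x_k)\to0$. Our main result shows that no positive schedule preserves this conclusion.

**Proposition 3.1.1.** *Let $\theta,\delta\in(0,1)$, $\gamma>0$, $n\ge3$, and let $\{\epsilon_k\}$ be any positive sequence. There are $\Psi\in C^\infty([0,1]^n)$, a polynomial $B$, a starting point and initial stepsizes such that, for the problem*

$$\mathcal F=[0,1]^n,\quad\mathcal G=[-2,2],\quad f(x,y)=\Psi(x)+y,\quad g(x,y)=\tfrac12\big(y+B(x)\big)^2,$$

*the answer $\tilde y=0$ satisfies Assumption 3 at every call of Algorithm DSS, and the resulting iterates satisfy*

*(i) $\|r(x_k)\|\ge1/2$ for all $k$, if $n\ge4$;*

*(ii) $\limsup_k\|r(x_k)\|\ge1/8$, if $n=3$.*

In the example $y(x_0)=0$. Consider a solver that starts from its previous answer, initially $y(x_0)$, and stops as soon as $|\nabla_yg|\le\epsilon_k$. Any such solver produces exactly this run.

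The iterates will circle along edges of a cube on which $B=0$. Each edge ends with an extremely short truncated step. The coordinate that took it is then polled at a scale hidden by the tolerance, until its next turn to move. The last variable $z=x^n$ serves as a clock, and we describe it first.

Let $W(z)=e^{-1/z}$, with $W(0)=0$. Choose $\zeta_0\in(0,1/2]$ such that $W'(z)\le\gamma\delta z/4$ on $[0,\zeta_0]$. Run DSS with exact values on $W$ over $[0,1]$, starting from $\zeta_0$ with stepsize $\tau_0=\zeta_0/2$. Let $\zeta_t$ and $\tau_t$ be the iterate and tentative stepsize after $t$ polls.

**Lemma 3.1.1.** *The sequence $\zeta_t$ is positive, nonincreasing, and tends to zero. Every point tested from $\zeta_t$ is at least $\zeta_t/2$. Moreover, $\zeta_t^{-p}=o(t)$ for every $p\ge1$.*

*Proof.* Upward steps fail. Since $W$ is convex on $[0,1/2]$, a downward step $\alpha$ that passes satisfies

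$$\alpha\le W'(\zeta_t)/\gamma\le\delta\zeta_t/4 .$$

By induction, $\zeta_{t+1}\ge3\zeta_t/4$ and $\tau_t\le\zeta_t/2$. Each trial step equals $\tau_t$ or $1/\delta$ times a step that passed, so it is at most $\zeta_t/2$. By Lemma 2.1 with zero errors, the limit of $\zeta_t$ is stationary, hence zero.

Finally, $W'(z)=O(z^{2p+1})$, so

$$\zeta_{t+1}^{-2p}-\zeta_t^{-2p}\le2p\,\zeta_{t+1}^{-2p-1}\,W'(\zeta_t)/\gamma=O(1).$$

Thus $\zeta_t^{-p}=O(\sqrt t)$. □

*Proof of Proposition 3.1.1.*

**The cycle.** Let $m=2$ if $n=3$, and $m=3$ otherwise. Define affine functions $w_j$, $j\ge1$, by

$$w_j=x^j\quad(j\le m),\qquad w_{j+m}=1-w_j ,$$

and let $\Gamma_j=\{x\in\mathcal F:w_{j+1}=\dots=w_{j+m-1}=0\}$. In the first $m$ coordinates, $\Gamma_j$ is an edge parametrized by $w_j$. Its end $w_j=1$ is the start of $\Gamma_{j+1}$. Set

$$B=\begin{cases}w_1(1-w_1)\,w_2(1-w_2),&m=2,\\ w_1(1-w_2)w_3+(1-w_1)w_2(1-w_3),&m=3.\end{cases}$$

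Both expressions are unchanged when all indices are increased by one. Hence, on $\mathcal F$ and for every $j$,

$$0\le B\le w_{j+1}+\dots+w_{j+m-1}. \tag{3.1}$$

In particular $B=0$ on $\Gamma_j$. Also $y(x)=-B(x)$, so $F=\Psi-B$.

**The stages.** *Sweep* $t$ consists of iterations $nt,\dots,nt+n-1$, so the clock is polled last in each sweep. We will choose integers $0=T_1<T_2<\cdots$. *Stage* $j$ consists of the $N_j=T_{j+1}-T_j$ sweeps with $T_j\le t<T_{j+1}$.

Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $b_1=0$ and

$$a_j(z)=\chi\Big(\frac{4z}{\zeta_{T_{j+1}}}-1\Big),\qquad b_j(z)=\chi\Big(\frac{z-\zeta_{T_j}}{\zeta_{T_j-1}-\zeta_{T_j}}\Big)\quad(j\ge2),$$

$$E_j(x)=a_j(z)(1-w_j)+b_j(z)\,w_j .$$

Let $\|\cdot\|_{C^j}$ be the largest supremum on $\mathcal F$ of the absolute value of a partial derivative of order at most $j$. Given $T_j$, choose $T_{j+1}\ge T_j+3$ such that

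$$\zeta_{T_{j+1}}<\zeta_{T_{j+1}-1}\le\frac{\zeta_{T_j}}4,\qquad\frac{\gamma\|E_j\|_{C^j}}{N_j-1}\le\frac{2^{-j}}{10}. \tag{3.2}$$

This is possible by Lemma 3.1.1. The clock moves infinitely often and tends to zero, and with $b_j$ already fixed we have $\|E_j\|_{C^j}=O(\zeta_{T_{j+1}}^{-j})=o(T_{j+1})$ as $T_{j+1}\to\infty$.

**The stepsizes.** Put $T_j=0$ for $j\le0$. For each $j\ge1$, choose an integer $\mu_j\ge0$ so large that

$$\lambda_j:=\delta^{\mu_j}\theta^{-(T_j-T_{j-m+1})}\le\min\Big\{\frac1{T_j+2},\ \epsilon_0,\dots,\epsilon_{nT_j}\Big\}. \tag{3.3}$$

The map $(h_j)_j\mapsto\big((1-\lambda_{j+m}h_{j+m})/(N_j-1)\big)_j$ is a contraction of $[0,1]^{\mathbb N}$ in the supremum norm. Its fixed point satisfies

$$(N_j-1)h_j+s_j=1,\qquad s_j:=\lambda_{j+m}h_{j+m}. \tag{3.4}$$

Since $\lambda_{j+m}<1/N_j$, we obtain

$$0<s_j<\frac1{N_j}\le h_j\le\frac1{N_j-1}.$$

Now define

$$\Psi(x)=W(z)+\gamma\sum_{j\ge1}h_jE_j(x).$$

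By (3.2), the series converges in every $C^p$ norm, so Assumptions 1 and 2 hold. Moreover, $\Psi$ is nondecreasing in $z$, and

$$|\nabla_i\Psi|\le1/10\qquad(i\le m). \tag{3.5}$$

Start at $x_0=(0,\dots,0,\zeta_0)$, with $\tilde\alpha_0^i=\lambda_ih_i$ for $i\le m$ and $\tilde\alpha_0^n=\tau_0$. The other initial stepsizes are arbitrary.

**The run.** With $\tilde y=0$, the algorithm sees the exact values of $\Psi$. In stage $j$, call the coordinate of $w_j$ *active* and the other coordinates among the first $m$ *idle*. We prove the following by induction over the polls.

- Stage $j$ starts on $\Gamma_j$, with $w_j=0$ and active stepsize $\delta^{\mu_j}h_j$.
- At the start of sweep $t$, the clock has value $\zeta_t$ and stepsize $\tau_t$.
- In stage $j$, $w_j$ increases by $h_j$ in each of the first $N_j-1$ sweeps and by $s_j$ in the last. No other coordinate moves, except the clock.

The starting data give the first two statements for $j=1$ and $t=0$. During stage $j$, the clock and its downward trial points lie in $[\zeta_{T_{j+1}}/2,\ \zeta_{T_j}]$. On this interval, (3.2) gives

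$$a_\nu=0\ \ (\nu\le j-2),\qquad a_\nu=1\ \ (\nu\ge j),\qquad b_\nu=0\ \ (\nu\le j),\qquad b_\nu=1\ \ (\nu\ge j+2).$$

For such $z$, up to an additive constant,

$$\Psi=W(z)-\gamma h_jw_j+\gamma h_{j-1}a_{j-1}(z)\,w_{j+m-1}-\gamma h_{j+1}\big(1-b_{j+1}(z)\big)w_{j+1}, \tag{3.6}$$

where the third term is absent if $j=1$. We distinguish three kinds of poll.

*Clock polls.* The last two terms of (3.6) vanish on $\Gamma_j$. Downward tests therefore have the same outcomes as for $W$. Upward tests fail by monotonicity. So the clock follows $(\zeta_t,\tau_t)$.

*Idle polls.* Here $z=\zeta_t\ge\zeta_{T_{j+1}-1}$, so the last term of (3.6) is zero. The only feasible move raises one of $w_{j+1},\dots,w_{j+m-1}$ from zero. This does not decrease $\Psi$, and the poll fails. Polls of coordinates $m<i<n$ also fail, since $\Psi$ does not depend on them.

*Active polls.* By (3.6), a step that lowers $w_j$ fails, and a step $\alpha$ that raises it passes if and only if $\alpha\le h_j$. By (3.4), the distance to the end of the edge exceeds $h_j$ in each of the first $N_j-1$ sweeps. The first sweep thus expands $\delta^{\mu_j}h_j$ to exactly $h_j$, and the next $N_j-2$ sweeps repeat this step. In the last sweep the distance is $s_j<h_j$. The truncated step $s_j$ passes and is stored.

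This coordinate then fails $T_{j+m}-T_{j+1}$ times. By (3.3) and (3.4), it enters stage $j+m$ with stepsize

$$\theta^{T_{j+m}-T_{j+1}}s_j=\delta^{\mu_{j+m}}h_{j+m}.$$

Likewise, coordinate $i\le m$ enters stage $i$ with stepsize $\theta^{T_i}\lambda_ih_i=\delta^{\mu_i}h_i$. This completes the induction.

**The errors.** The error of the answer $\tilde y=0$ at $x$ is $B(x)$. It vanishes at every iterate and at every trial point, except those of idle polls. Suppose iteration $k$ polls an idle coordinate that is next active in stage $\nu$. Then $k<nT_\nu$ and the trial step is at most $\lambda_\nu h_\nu$. By (3.1) and (3.3), the error is at most $\lambda_\nu\le\epsilon_k$. Assumption 3 follows.

**Nonstationarity.** If $m=3$, then on $\Gamma_j$

$$\partial B/\partial w_{j+1}=1-w_j,\qquad\partial B/\partial w_{j+2}=w_j .$$

Both idle coordinates have room $1$ to move. By (3.5), their components of $r$ are at least $1-w_j-\frac1{10}$ and $w_j-\frac1{10}$. These sum to $4/5$, so $\|r\|\ge4/(5\sqrt2)>1/2$. Every iterate lies on some $\Gamma_j$, which proves (i).

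If $m=2$, the idle component of $r$ is at least $w_j(1-w_j)-\frac1{10}$. Since $\|E_j\|_{C^j}\ge1$, (3.2) gives $h_j\to0$. So stage $j$ contains an iterate with $w_j=\frac12+o(1)$, and (ii) follows from $\frac14-\frac1{10}>\frac18$. □

*Remark 3.1.1.* Tying the tolerance to the largest tentative stepsize does not help. Suppose $\epsilon_k=\varphi(k,\max_i\tilde\alpha_k^i)$, with $\varphi$ positive and nondecreasing in its second argument. In our run $\max_i\tilde\alpha_k^i\ge\tau_{\lfloor k/n\rfloor}$, and the clock is fixed before the schedule is used. The construction for the schedule $\varphi(k,\tau_{\lfloor k/n\rfloor})$ therefore defeats this rule too.

### 3.2 Geometric schedules

The example above needs coordinates that cross the box infinitely often. We now determine how fast a stepsize can shrink when only one bound is involved.

**Definition 3.2.1.** A *state* is a pair $(p,s)$, where $p\ge0$ is the distance from the bound and $s>0$ is the tentative stepsize. A *move* replaces it by one of the following, for an integer $\mu\ge0$:

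- $(p,\theta s)$, a failure;
- $(p+s',s')$ with $s'=\delta^{-\mu}s$, a step away from the bound;
- $(p-s',s')$ with $s'=\min\{p,\delta^{-\mu}s\}$, a step toward the bound, allowed if $p>0$.

We set

$$\kappa(\theta,\delta)=\inf\big\{q^{1/N}:\ \text{some $N\ge1$ moves lead from $(0,1)$ to $(0,q)$}\big\}.$$

A single failure shows that $\kappa\le\theta$.

**Proposition 3.2.1.** *Let $\epsilon_k=\epsilon\rho^k$, with $\epsilon>0$ and $\rho\in(0,1)$. Suppose $\rho^n>\kappa$ or $\rho^n\ge\theta$. On each of $[0,1]^n$ and $[0,\infty)^n$ there are a problem, starting data and an oracle satisfying Assumptions 1–3 for which DSS converges to a nonstationary point.*

*Proof.* Choose $N$ moves from $(0,1)$ to $(0,q)$ with $q\le\rho^{nN}$. Take $\mathcal G=[-2,2]$, $f(x,y)=y$ and $g(x,y)=\frac12(y+\sin x^1)^2$. Then $F(x)=-\sin x^1$, and the origin is nonstationary.

Start at the origin with $\tilde\alpha_0^1=s$. Prescribe a trajectory in which coordinate $1$ repeats the chosen moves forever and all other polls fail. Repetition $\nu\ge0$ is a copy of the chosen sequence scaled by $sq^\nu$. During it, every iterate and trial point has $x^1\le Rsq^\nu$, where $R$ depends only on the chosen moves. Hence $x_k\to0$. If $Rs<1$, the upper bound on $x^1$ plays no role.

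Let $v_k=\gamma\sum_{j\ge k}\alpha_j^2$, using the prescribed steps. At iteration $k$, the oracle returns $v_{k+1}$ on the half-open segment $(x_k,x_{k+1}]$. It returns $v_k$ at $x_k$ and at all other trial points. Since $v_{k+1}=v_k-\gamma\alpha_k^2$, exactly the trials on that segment pass. So DSS follows the prescribed trajectory.

During repetition $\nu$, the error is at most

$$x^1+v_k\le\Big(Rs+\frac{\gamma NR^2s^2}{1-q^2}\Big)q^\nu ,$$

whereas $\epsilon_k\ge\epsilon\rho^{(\nu+1)nN}\ge\epsilon q^{\nu+1}$. Assumption 3 therefore holds for small $s$. □

#### 3.2.1 Convergence Analysis

We now prove the matching positive result.

**Lemma 3.2.1.** *Let $\epsilon_k=\epsilon\rho^k$ with $\rho^n<\kappa$. If at least one of the two bounds of coordinate $i$ is infinite or is visited only finitely often, then $r_i(x_k)\to0$.*

*Proof.* Suppose $N$ moves lead from $(0,s)$ to $(p,s')$. Split them at the last state with zero distance, reached after $N'$ moves. By scaling and the definition of $\kappa$, the stepsize there is at least $s\kappa^{N'}$. Each later move multiplies it by at least $\theta\ge\kappa$. Thus $s'\ge s\kappa^N$.

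If one bound is visited infinitely often, then from some visit onward every poll of $i$ is a move of Definition 3.2.1. If neither is, the inequality in (2.1) eventually holds at every poll. In both cases $\tilde\alpha_k^i\ge c\kappa^{k/n}$ for some $c>0$. Hence $\epsilon_k/\tilde\alpha_k^i\to0$, and Lemma 2.1 applies. □

**Proposition 3.2.2.** *Let $\epsilon_k=\epsilon\rho^k$ with $0<\rho^n<\kappa$.*

*(i) If no variable has two finite bounds, then $r(x_k)\to0$.*

*(ii) If $\mathcal F$ is bounded and $n\le2$, then $r(x_k)\to0$.*

*(iii) If $\mathcal F$ is bounded and $n=3$, then $\liminf_k\|r(x_k)\|=0$.*

*Proof.* Part (i) follows from Lemma 3.2.1. Let $\mathcal F$ be bounded, and fix $\sigma$ with $\rho\theta^{-1/n}<\sigma<1$. We first establish three claims.

*Claim 1. For each $c>0$ and all large $k$, if $r_i(x_k)\ge c$, then $x_k^i$ is within $\sigma^k$ of a bound.*

Let $k'\in[k,k+n)$ be the next poll of $i$. Then $x_{k'}^i=x_k^i$, and $r_i(x_{k'})\ge c/2$ for large $k$. Apply Lemma 2.1 at $k'$. Case (b) gives the claim at once, since $\rho<\sigma$.

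In case (a), $\tilde\alpha_{k'}^i\le C\epsilon\rho^k$. Before $k'$ there were at most $M=k/n+2$ polls of $i$. For large $k$ the coordinate must have visited a bound by time $k'$, since otherwise (2.1) would give $\tilde\alpha_{k'}^i\ge\theta^M\tilde\alpha_0^i$. By (2.1) again, each step since the last visit has length at most $\theta^{-M}\tilde\alpha_{k'}^i$. The distance from that bound is therefore at most $M\theta^{-M}C\epsilon\rho^k$, which is below $\sigma^k$ for large $k$.

*Claim 2. For every $i$, $\liminf_kr_i(x_k)=0$.*

Otherwise, Claim 1 and $\alpha_k\to0$ imply that $x_k^i$ converges to one bound. Lemma 3.2.1 then gives $r_i(x_k)\to0$, a contradiction.

Call $k$ *tight* if at least $n-1$ coordinates of $x_k$ are within $\sigma^k$ of a bound.

*Claim 3. If $[k_j,k_j']$ are intervals of tight indices and $k_j\to\infty$, then $\|x_{k_j'}-x_{k_j}\|\to0$.*

Suppose not. Along a subsequence, $x_{k_j}^i$ and $x_{k_j'}^i$ have different limits for some $i$. Fix a compact interval $I$ of positive length strictly between these limits. Since $\alpha_k\to0$, there are subintervals $K_j\subset[k_j,k_j']$ during which $x^i$ stays in $I$ and crosses it, up to $o(1)$ at each end.

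For large $j$, every other coordinate stays within $\sigma^k$ of one fixed bound throughout $K_j$. Along a further subsequence, these bounds do not depend on $j$. So there is a fixed segment $J$ of an edge of $\mathcal F$, lying over $I$, such that $\operatorname{dist}(x_k,J)\le\sqrt n\,\sigma^k$ for $k\in K_j$.

Every point of $J$ is an accumulation point of $\{x_k\}$. Hence $F$ equals $F_\infty=\lim_kF(x_k)$ on $J$, and $|F(x_k)-F_\infty|=O(\sigma^k)$ for $k\in K_j$. By (2.2), $\alpha_k=O(\sigma^{k/2})$ whenever $k,k+1\in K_j$. The distance travelled during $K_j$ thus tends to zero, which contradicts the crossing of $I$.

*Conclusion.* Suppose $r_i(x_k)\ge2c>0$ infinitely often. By Claim 2 and $\alpha_k\to0$, there are arbitrarily late intervals of indices on which $r_i$ stays in $[c,2c]$ and changes by at least $c/2$ between the endpoints. Since $r$ is Lipschitz, Claim 3 shows that all sufficiently late such intervals contain an index that is not tight.

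If $n\le2$, Claim 1 makes all their indices tight. This contradiction proves (ii).

If $n=3$, suppose $\|r(x_k)\|\ge4c$ for all large $k$. Then some $r_i$ is at least $2c$ infinitely often. At each index of the intervals just described, $r_i\le2c$, so a second component of $r$ is at least $c$. Claim 1 again makes all these indices tight, which proves (iii). □

### 3.3 Dependence on the parameters

**Proposition 3.3.1.** *Let $a<b$ be positive integers.*

*(i) If $\theta=a/b$ and $1/\delta$ is an integer, then $\kappa\ge1/b$.*

*(ii) If $\theta<a/b$, then $\kappa\le(a-b\theta)^{1/(a+b+2)}$ for every $\delta$.*

*(iii) For a residual set of $\theta\in(0,1)$, $\kappa(\theta,\delta)=0$ for every $\delta$.*

*Proof.* (i) By induction, both entries of a state reached from $(0,1)$ in $N$ moves lie in $b^{-N}\mathbb Z$. A positive stepsize is therefore at least $b^{-N}$.

(ii) Take $a$ steps of length $1$ away from the bound, fail once, and take $b$ steps of length $\theta$ toward it. The remaining distance is $a-b\theta>0$. One more move gives the state $(0,a-b\theta)$.

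(iii) Fix $j\ge1$. By (ii), every rational in $(0,1)$ is the right endpoint of an open interval on which $\kappa<1/j$ for all $\delta$. The union of these intervals is open and dense. Intersect these sets over $j$. □

By (ii), in each dimension $\kappa<\theta^{2n}$ on an open dense set of $\theta$. For these values, Proposition 3.2.1 shows that the schedule of [1] allows convergence to a nonstationary point. For $n=1$ this includes every $\theta\ge0.82$: the moves in (ii) also work with $a=b=1$, and $1-\theta<\theta^8$ in that range.

For $\theta=\delta=1/2$, the values used in the experiments of [1], part (i) gives $\kappa=\theta=1/2$. Propositions 3.1.1, 3.2.1 and 3.2.2 then give a complete answer on the cube.

**Corollary 3.3.1.** *Let $\theta=\delta=1/2$ and $\mathcal F=[0,1]^n$. The table shows exactly when a schedule $\epsilon_k=\epsilon\rho^k$, with $\epsilon>0$ and $0<\rho<1$, guarantees each property for all problems, starting data and oracles satisfying Assumptions 1–3. The entries "never" hold for every positive schedule.*

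| Dimension | All accumulation points stationary | Some accumulation point stationary |
|---|---|---|
| $n\le2$ | $\rho<2^{-1/n}$ | $\rho<2^{-1/n}$ |
| $n=3$ | never | $\rho<2^{-1/3}$ |
| $n\ge4$ | never | never |

## Chapter 4. A safeguarded algorithm

Fixed lower bounds on the stepsize are used in [1, 3, 4] to reach approximate stationarity. A vanishing lower bound removes the failures of Chapter 3. Given $A_k>0$ with $A_k\to0$, modify DSS by replacing $\tilde\alpha_k^i$ with $\max\{\tilde\alpha_k^i,A_k\}$ just before Step 1.

**Proposition 4.1.** *If $\sum_k\epsilon_k<\infty$ and $\epsilon_k/A_k\to0$, the modified algorithm satisfies $r(x_k)\to0$ on every box, for all $n$, $\theta$, $\delta$ and $\gamma$. In particular, $A_k=1/(k+1)$ works for every nonincreasing summable schedule.*

*Proof.* Let $\tilde\alpha_k^i$ denote the stepsize after the replacement. Inequality (2.2) is unchanged, so $\alpha_k\to0$. At consecutive polls of $i$,

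$$\tilde\alpha_{k+n}^i\le\max\{\theta\tilde\alpha_k^i,\ \alpha_k,\ A_{k+n}\},$$

so the tentative stepsizes still tend to zero. The rest of the proof of Lemma 2.1 applies without change, and $\epsilon_k/\tilde\alpha_k^i\le\epsilon_k/A_k\to0$ along the polls of $i$. Finally, a nonincreasing summable sequence satisfies $k\epsilon_k\to0$. □

For the schedule of [1], one may take $A_k=\theta^k$.

## Chapter 5. Conclusions

On bounded boxes in three or more dimensions, no prescribed positive accuracy guarantees that all accumulation points of Algorithm DSS are stationary. From four dimensions on, it does not guarantee even one. A vanishing lower bound on the stepsizes restores the guarantee and allows polynomially decreasing tolerances.

The counterexamples are worst-case results. Their starting data, and the function $\Psi$, are tuned to the schedule, and we make no claim about how often they arise in practice. We have not decided the boundary case $\rho^n=\kappa<\theta$, nor whether $\kappa$ is positive for almost every pair $(\theta,\delta)$.
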